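# The cost of an unbiased leaderboard under a fixed annotation budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Control variates combine an automatic metric with human judgments to give an unbiased score. Sorting unbiased scores, however, does not give an unbiased leaderboard: equally good systems can win at different rates. We ask how much of the saving survives when the ranking itself must be exactly unbiased. We assume bounded judgments and metrics, with $n$ independent judgments for each of $K$ systems, and we measure efficiency at ties as $n\to\infty$.

If only pairwise comparisons must be unbiased, the whole saving survives and no more is available. If tied systems must be treated alike throughout the ranking, every pair in a $K$-way tie is held to the efficiency of the system with the largest residual variance, up to a factor $(K/(K-1))^2$. If systems are scored separately, fair odds of first place among three systems already remove all savings. We attain these limits, apart from that factor, with randomized scores that are exactly unbiased in value and in rank for all sufficiently large $n$.

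## 1 Introduction

Human evaluation of generated text is expensive, and automatic metrics are biased. Chaganty, Mussmann and Liang (2018) combined the two using control variates. With $n$ judgments their estimator has variance

$$\frac{\sigma^2}{n},\qquad \sigma^2=\sigma_f^2(1-\rho^2)+\sigma_a^2. \tag{1}$$

Here $\sigma_f^2$ is the variance of quality across outputs, $\sigma_a^2$ is the annotator variance, and $\rho$ is the correlation between the metric and quality. They proved that (1) is minimax among unbiased estimators. They also found that $\rho$ differs considerably between systems (their Figure 5), and closed by suggesting that one might rank systems instead of scoring them.

Can an unbiased ranking be cheaper than unbiased scores? We show that near ties it cannot, and that the variation of $\rho$ between systems can make it much more expensive.

The results are easiest to state for yes/no judgments. Take $K$ tied systems, each judged independently $n$ times. Let $\mathrm{DE}_j=(\sigma_f^2+\sigma_a^2)/\sigma^2$ be the data efficiency of control variates on system $j$. The table gives the best asymptotic data efficiency for detecting a small improvement of system $i$ over system $j$.

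| Requirement | Best data efficiency |
|---|---|
| Each pairwise comparison is unbiased | The harmonic mean of $\mathrm{DE}_i$ and $\mathrm{DE}_j$ |
| Tied systems are also interchangeable in the ranking | Between $\min_l \mathrm{DE}_l$ and $(\frac{K}{K-1})^2\min_l \mathrm{DE}_l$; exactly $\min_l \mathrm{DE}_l$ if two systems attain the minimum |
| Systems are scored separately, and three tied systems win equally often | $1$ |

For example, suppose a metric gives a tenfold saving on nineteen tied systems and none on a twentieth. Under the second requirement, no rule achieves an efficiency above $1.11$, even between two of the nineteen.

The lower bounds follow from identities that hold at every sample size. For the upper bounds, approximate normality is not enough, because we require exact unbiasedness. We construct a signed density with the right expectation and show that averaging it over reorderings of the data makes it positive on every data set.

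## 2 Bias in rankings

Sorting control variates estimates goes wrong in two ways.

First, a worse system can usually beat a better one. Let the metric be uninformative. Suppose system A always receives the judgment $1/(8n)$, while system B receives $1$ with probability $1/(4n)$ and $0$ otherwise. Then B is better, but A is ranked first with probability at least $3/4$.

Second, there is a bias that persists as $n$ grows. Take three tied systems whose estimates have variances in the ratio $D:1:1$. By the central limit theorem and the formula for a bivariate normal orthant, the first system wins with limiting probability

$$\frac14+\frac1{2\pi}\arcsin\frac{D}{D+1}.$$

This is $1/3$ at $D=1$ and about $0.385$ at $D=3$, and it tends to $1/2$. A system therefore gains from being one on which the metric works poorly.

## 3 Statistical methods for unbiased ranking

We identify a *system* with the law $P$ of a pair $(g,Y)\in[-1,1]^d\times[0,1]$ satisfying $\mathbb E g=0$. Here $Y$ is a human judgment of a random output. The vector $g$ holds the automatic metrics on that output, centered using the whole test set. Define

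$$\mu=\mathbb E Y,\qquad \sigma^2=\min_\beta \operatorname{Var}(Y-\beta\cdot g).$$

For $d=1$, this residual variance is the $\sigma^2$ of (1). If a metric takes finitely many values, centered indicators of those values encode its entire distribution.

We observe $n$ independent pairs from each of $K\ge2$ systems, independently across systems. A *rule* is a possibly randomized map from all these data to a strict ordering $\succ$. Systems $i$ and $j$ are *tied* if $\mu_i=\mu_j$.

**Definition 1.** A rule is *pairwise unbiased* if, for all systems, $\Pr(i\succ j)-\frac12$ has the same sign (positive, zero or negative) as $\mu_i-\mu_j$. It is *fully unbiased* if, in addition, exchanging two tied systems in the output leaves the law of the ordering unchanged.

To measure efficiency, we improve a system slightly. A *direction* for $P$ is a bounded function $h(g,y)$ with

$$\mathbb Eh=0,\qquad \mathbb E[hg]=0,\qquad \mathbb E[hY]=1.$$

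For small $\theta$, the law $P^\theta=(1+\theta h)P$ is a system with mean $\mu+\theta$. If $\sigma>0$ and $\beta^*$ attains the minimum above, one direction is

$$h^*=(y-\mu-\beta^*\cdot g)/\sigma^2 .$$

All statements about ranking efficiency assume positive residual variances.

For tied systems $i$ and $j$, replace $P_i$ by $P_i^\theta$ and define the *sensitivity* and the *effective variance*

$$s_{ij}=\frac{d}{d\theta}\Pr(i\succ j)\Big|_{\theta=0},\qquad \tau_{ij}^2=\frac{n}{4\pi s_{ij}^2}.$$

For pairwise unbiased rules these do not depend on the direction (Lemma A.1). Comparing two independent normal scores of variance $\tau^2/n$ gives $\tau_{ij}^2=\tau^2$, so $\tau_{ij}^2$ plays the role of $\sigma^2$ in (1). For yes/no judgments, the data efficiency in Section 1 is the limit of $\mu(1-\mu)/\tau_{ij}^2$.

In the lower bounds below, $o(1)$ refers to $n\to\infty$ with the systems fixed, and is uniform over rules.

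### 3.1 Pairwise comparisons

We begin with the two-sample analogue of (1), which is a classical local power bound.

**Theorem 3.1.** *If systems $i$ and $j$ are tied, every pairwise unbiased rule has*

$$\tau_{ij}^2\ \ge\ \frac{\sigma_i^2+\sigma_j^2}{2}-o(1).$$

### 3.2 Whole rankings

Under full unbiasedness, the comparison of two systems is limited by the other systems on the leaderboard.

**Theorem 3.2.** *Let $K$ systems be tied, with $\sigma_1\ge\dots\ge\sigma_K>0$. For every fully unbiased rule and every $n$, the effective variance $\tau_{ij}^2$ is the same for all pairs. It satisfies*

$$\tau_{ij}^2\ \ge\ \max\left\{\Big(1-\frac1K\Big)^2\sigma_1^2,\ \ \frac{\sigma_1^2+\sigma_2^2}{2}\right\}-o(1).$$

The theorem also applies to a tied group within a larger leaderboard, by restricting the ordering to that group.

The worst-measured system still imposes a limit under weaker fairness requirements, and at nonzero gaps. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $I=\varphi\circ\Phi^{-1}$.

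**Proposition 3.1.** *Let the systems be as in Theorem 3.2.*

*(a) Fix $1\le k<K$. Suppose only that the rule always gives tied systems equal probabilities of finishing in the top $k$. Then, whichever system $i$ is improved,*

$$\frac{d}{d\theta}\Pr(i\text{ is in the top }k)\Big|_{\theta=0}\le(1+o(1))\frac{\sqrt n}{\sigma_1}\,I(k/K).$$

*(b) Improve a system $i\neq1$ by $c/\sqrt n$ in direction $h^*$, with $c>0$ fixed. For every fully unbiased rule and every $j\ne i$,*

$$\Pr(i\succ j)\le\Phi\Big(c\Big/\sqrt{\sigma_i^2+\sigma_1^2}\Big)+o(1).$$

### 3.3 Separate scores

Many leaderboards score each submission without looking at the others. A *separate score* applies one randomized procedure, independently, to each system's data and returns a real number $T$. We sort these numbers and break ties uniformly at random.

**Theorem 3.3.** *Suppose that under a separate score, each of any three tied systems finishes first with probability $1/3$. Then the law of $T$ depends on the system only through $\mu$. Consequently, for $0<\mu<1$:*

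*(a) every tied pair with mean $\mu$ has $\tau_{ij}^2\ge\mu(1-\mu)-o(1)$;*

*(b) if $\mathbb ET=\mu$ for all systems, then $\operatorname{Var}T\ge\mu(1-\mu)/n$.*

*Both bounds are attained by a fully unbiased separate score that ignores the metric.*

Since $\mu(1-\mu)\ge\operatorname{Var}Y=\sigma_f^2+\sigma_a^2$, the variance is never smaller than that of the plain average of human judgments, however good the metric is.

### 3.4 Scores that attain the bounds

Set

$$M=\log n,\quad r=\lceil n^{4/5}\rceil,\quad m=\Big\lfloor \frac{n-3r}2\Big\rfloor,\quad \delta=n^{-1/5},\quad \Omega=n^{3/5}.$$

Let $J$ be the probability density proportional to $(\sin(x/4)/x)^4$. Put $\kappa(x)=\frac12\big(J(x-\pi)+J(x+\pi)\big)$. Its characteristic function $\hat\kappa$ vanishes outside $[-1,1]$.

For a list $w$ of $m$ pairs $(w_l,w_l')$ and a number $v\ge0$, define

$$\Psi(t;w)=\prod_{l=1}^m\Big(1+\frac{\mathrm it}{m}\,\frac{w_l+w_l'}2-\frac{t^2}{2m^2}\,w_lw_l'\Big), \tag{2}$$

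$$p(x;w,v)=\frac1{2\pi}\int e^{-\mathrm itx}\,\hat\kappa(t/\Omega)\,e^{-vt^2/(4m)}\,\Psi(t;w)\,dt. \tag{3}$$

The product (2) is affine in each entry of $w$. If the entries are independent, its expectation therefore depends only on their means. The function (3) can be negative, and step 5 below repairs this.

**Algorithm 1: Scores for unbiased ranking**

Steps 1–4 are defined for any ordering of each system's observations.

1. For each system $j$, take the first $n-2r-2m$ observations. Let $\hat\beta_j$ minimize their empirical variance of $Y-\beta\cdot g$ over $\|\beta\|_1\le M-1$, choosing the minimizer of least Euclidean norm.
2. Replace each remaining observation by $W=Y-\hat\beta_j\cdot g$. Group these values into $r+m$ consecutive pairs.
3. Let $\tilde v_j$ be $\delta$ plus the average of $(W-W')^2/2$ over the first $r$ pairs. Let $w^{(j)}$ be the last $m$ pairs.
4. In *separate mode*, put $V_j=\tilde v_j$. In *pooled mode*, put $V_j=\max_l\tilde v_l$.
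5. Average $\prod_j p(x_j;w^{(j)},V_j)$ over all $(n!)^K$ orderings. Draw $(T_1,\dots,T_K)$ from the resulting density and sort.

**Theorem 3.4.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, and in pooled mode let $K\le n^{1/6}$. Then step 5 defines a probability density for every data set, and for all systems:*

*(a) $\mathbb ET_j=\mu_j$.*

*(b) Separate mode gives a pairwise unbiased separate score.*

*(c) Pooled mode is fully unbiased. For every $k$, a better system is at least as likely as a worse one to finish in the top $k$.*

*(d) For fixed systems, as $n\to\infty$:*

| Mode | $n\operatorname{Var}T_j$ | Limit of $\tau_{ij}^2$ for a tied pair |
|---|---|---|
| Separate | $\sigma_j^2+O(n^{-1/5})$ | $(\sigma_i^2+\sigma_j^2)/2$ |
| Pooled | $\max_l\sigma_l^2+O(n^{-1/5})$ | $\max_l\sigma_l^2$ |

Separate mode matches Theorem 3.1. Pooled mode matches Theorem 3.2 when $\sigma_1=\sigma_2$, and comes within a factor $(K/(K-1))^2$ otherwise. Together with Theorem 3.3, this shows a threshold for separate scores: exact fairness between two systems is asymptotically free, while exact fairness among three costs the entire saving.

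### 3.5 Discussion of assumptions

The budget is fixed and equal across systems. We do not treat sequential stopping, or dependence created by shared inputs and annotators. Rules must be unbiased without being told $\rho$ or the variances.

Theorems 3.1 and 3.2 concern systems that are close in quality. They impose no penalty for a poorly measured system that is far from all the others.

Algorithm 1 is an existence result. Our proof gives a very large $n_0$, and we make no claim about running time.

## 4 Related work

The estimator of Chaganty et al. (2018) is closely related to prediction-powered inference (Angelopoulos et al., 2023). Dorner et al. (2025) bound the savings available from model judges, and Mani et al. (2026) compute the finite-sample cost of estimating the coefficient. Gao et al. (2026) study paired and unpaired comparisons of systems. In this line of work, unbiasedness refers to the expectation of an estimate. Sample splitting is the standard way to make it exact, and we use it in step 1.

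For one bounded mean, Romano and Wolf (2000) gave efficient intervals with conservative coverage. The closest result we know to Theorem 3.4 is in *Leave-One-Out Testing by Betting* (arXiv:2612.40567), which gives randomized intervals with exact coverage and asymptotically optimal width. Exact tests applied pair by pair need not produce a transitive ordering, and they do not provide separate scores. Theorem 3.4 provides such scores, and in pooled mode controls the law of the whole ordering.

Unequal variances are known to distort selection; see Emelianov et al. (2022). For normal populations, Dudewicz and Dalal (1975) equalize error distributions by two-stage sampling, following Stein (1945). Pooled mode borrows the idea of equalizing, but works with a fixed budget and arbitrary bounded distributions. We know of no earlier form of Theorem 3.2, which shows that essentially this loss is forced on every fully unbiased rule.

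Several of our tools are borrowed. The identity behind Theorem 3.3 is a three-observation version of one due to Lehmann (1951). Rounding bounded data to coin flips is a standard device in exact testing (Schlag, 2008). Lou et al. (2024) use signed kernels for approximate reductions between statistical models. Averaging over reorderings to obtain inequalities on every data set is familiar from Bernoulli factories (Nacu and Peres, 2005; Łatuszyński et al., 2011).

## 5 Discussion

In this setting, moving from scores to unbiased rankings does not escape the limit (1). It adds a further bottleneck: a fully unbiased leaderboard of closely matched systems is limited by the one with the largest residual variance. A metric intended for such a leaderboard should therefore be assessed on the system it serves worst.

Two questions remain open. One is the exact constant in Theorem 3.2 when $K$ is small and a single system has the largest variance. The other is whether a practical procedure can achieve Theorem 3.4 at moderate $n$.

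## References

- A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan and T. Zrnic. 2023. Prediction-powered inference. *Science*.
- A. Chaganty, S. Mussmann and P. Liang. 2018. The price of debiasing automatic metrics in natural language evaluation. *ACL*. arXiv:1807.02202.
- F. Dorner, V. Nastl and M. Hardt. 2025. Limits to scalable evaluation at the frontier: LLM as judge won't beat twice the data. *ICLR*.
- E. Dudewicz and S. Dalal. 1975. Allocation of observations in ranking and selection with unequal variances. *Sankhyā B*.
- V. Emelianov, N. Gast, K. Gummadi and P. Loiseau. 2022. On fair selection in the presence of implicit and differential variance. *Artificial Intelligence*.
- M. Gao, A. Sicilia and W. Shi. 2026. Which metrics save the most human annotation? Prediction-powered evaluation and meta-evaluation. arXiv:2608.26638.
- W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *JASA*.
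- K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos and G. Roberts. 2011. Simulating events of unknown probabilities via reverse time martingales. *Random Structures & Algorithms*.
- *Leave-One-Out Testing by Betting*. Preprint, arXiv:2612.40567.
- E. Lehmann. 1951. Consistency and unbiasedness of certain nonparametric tests. *Annals of Mathematical Statistics*.
- M. Lou, G. Bresler and A. Pananjady. 2024. Computationally efficient reductions between some statistical models. Preprint.
- P. Mani, P. Xu, Z. Lipton and M. Oberst. 2026. No free lunch: Non-asymptotic analysis of prediction-powered inference. *ICML*. arXiv:2505.20178.
- Ş. Nacu and Y. Peres. 2005. Fast simulation of new coins from old. *Annals of Applied Probability*.
- J. Romano and M. Wolf. 2000. Finite sample nonparametric inference and large sample efficiency. *Annals of Statistics*.
- K. Schlag. 2008. A new method for constructing exact tests without making any assumptions. Working paper, Universitat Pompeu Fabra.
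- C. Stein. 1945. A two-sample test for a linear hypothesis whose power is independent of the variance. *Annals of Mathematical Statistics*.

## A Proofs

### A.1 Lower bounds for arbitrary rules

Choose a direction $h_j$ for each system, and let $S_j$ be the sum of $h_j$ over that system's $n$ observations. Then $\mathbb ES_j=0$. Improving each system $j$ by $\theta_j$ multiplies the likelihood by $\prod_{j,l}(1+\theta_jh_j(g_{jl},Y_{jl}))$. The probability of any event $A$ is therefore a polynomial in $\theta$, and

$$\partial_{\theta_j}\Pr(A)\big|_{\theta=0}=\mathbb E[\mathbf 1_AS_j]. \tag{4}$$

For the direction $h^*$, write $S_j=\sqrt n\,Z_j/\sigma_j$. The $Z_j$ are independent, have mean $0$ and variance $1$, and converge in law to standard normals. Their second moments are bounded, so expectations of Lipschitz functions of them also converge.

**Lemma A.1.** *Suppose $\Pr(i\succ j)=\frac12$ whenever $i$ and $j$ are tied. Then at a tie, $s_{ij}=s_{ji}$, this value does not depend on the directions, and*

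$$|s_{ij}|\le(1+o(1))\sqrt{\frac{n}{2\pi(\sigma_i^2+\sigma_j^2)}} .$$

*Proof.* Improving both systems by the same amount keeps them tied. By (4),

$$0=\mathbb E[\mathbf 1_{i\succ j}(S_i+S_j)]=s_{ij}-s_{ji},$$

where we used $\mathbf 1_{i\succ j}=1-\mathbf 1_{j\succ i}$. The first term involves only $h_i$ and the second only $h_j$, so neither depends on its direction.

Now use $h^*$ for both systems and put $D=\sigma_i^2S_i-\sigma_j^2S_j=\sqrt n(\sigma_iZ_i-\sigma_jZ_j)$. Since $\mathbb ED=0$,

$$(\sigma_i^2+\sigma_j^2)|s_{ij}|=\big|\mathbb E[\mathbf 1_{i\succ j}D]\big|\le\mathbb ED_+=(1+o(1))\sqrt{\frac{n(\sigma_i^2+\sigma_j^2)}{2\pi}}. \tag{5}$$

∎

Theorem 3.1 follows from the definition of $\tau_{ij}^2$.

**Proof of Proposition 3.1(a).** Let $A_i$ be the indicator that system $i$ is in the top $k$, and put $a_{ij}=\mathbb E[A_iS_j]$. We must bound $a_{ii}$.

Improving only system $j$ leaves the others tied, so $a_{ij}$ is the same for all $i\ne j$. Also $\sum_iA_i=k$, so $\sum_ia_{ij}=0$. Hence

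$$a_{ij}=-\frac{a_{jj}}{K-1}\qquad(i\neq j).$$

Improving all systems equally keeps $\mathbb EA_i=k/K$, so $\sum_ja_{ij}=0$. Substituting gives $Ka_{ii}=\sum_ja_{jj}$. Thus all the $a_{ii}$ are equal. This holds for every choice of directions, so their common value does not depend on that choice.

Use $h^*$ for system 1 and let $z=\Phi^{-1}(1-k/K)$. Then

$$\frac{\sigma_1}{\sqrt n}\,a_{11}=\mathbb E[A_1Z_1]\le \frac{zk}{K}+\mathbb E(Z_1-z)_+\ \longrightarrow\ \varphi(z)=I(k/K).$$

∎

**Proof of Theorem 3.2.** When only system $i$ is improved, any other two systems $j,j'$ remain tied. Full unbiasedness gives $\Pr(i\succ j)=\Pr(i\succ j')$, and so $s_{ij}=s_{ij'}$. Since also $s_{ij}=s_{ji}$, all sensitivities equal one number $s$. Pairwise unbiasedness gives $s\ge0$.

Applying Theorem 3.1 to the pair $(1,2)$ gives the second term of the maximum.

For the first term, the number of systems that $i$ beats is $\sum_{k=1}^{K-1}\mathbf 1\{i\text{ is in the top }k\}$. Differentiate its expectation and apply Proposition 3.1(a):

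$$(K-1)s\le(1+o(1))\frac{\sqrt n}{\sigma_1}\sum_{k=1}^{K-1}I(k/K).$$

The function $I$ vanishes at $0$ and $1$, and it is concave because $I''=-1/I$. The trapezoid rule therefore underestimates its integral:

$$\frac1K\sum_{k=1}^{K-1}I(k/K)\le\int_0^1I=\int\varphi^2=\frac1{2\sqrt\pi}.$$

Hence $s\le(1+o(1))\frac K{K-1}\frac{\sqrt n}{2\sqrt\pi\,\sigma_1}$, which is the required bound. ∎

**Proof of Proposition 3.1(b).** Systems $j$ and $1$ remain tied, or coincide, so $\Pr(i\succ j)=\Pr(i\succ1)$.

Compare with a null configuration in which both $i$ and $1$ are improved along their directions $h^*$ by $c_0/\sqrt n$, where $c_0=c\sigma_1^2/(\sigma_i^2+\sigma_1^2)$. There the event $i\succ1$ has probability $\frac12$.

The log likelihood ratio is a sum of $2n$ independent terms of size $O(n^{-1/2})$. By Taylor expansion and the central limit theorem, it converges to $N(-\Delta^2/2,\Delta^2)$ under the null and to $N(\Delta^2/2,\Delta^2)$ under the alternative, where

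$$\Delta^2=\frac{(c-c_0)^2}{\sigma_i^2}+\frac{c_0^2}{\sigma_1^2}=\frac{c^2}{\sigma_i^2+\sigma_1^2}.$$

By the Neyman–Pearson lemma, a test of size $\frac12$ has power at most $\Phi(\Delta)+o(1)$. ∎

### A.2 Separate scores

**Proof of Theorem 3.3.** Let $P$ and $Q$ be tied. Let $H$ be the distribution function of the equal mixture of their score laws. Break ties with an independent uniform variable $\xi$ attached to each score, and put

$$U=H(T-)+\xi\,\big(H(T)-H(T-)\big).$$

Under the mixture, $U$ is uniform and $T=H^{-1}(U)$ almost surely. The distribution functions $F$ and $G$ of $U$ under $P$ and $Q$ therefore satisfy $F(u)+G(u)=2u$. In particular they are continuous, and sorting by $U$ almost surely gives the same ordering as sorting by $(T,\xi)$.

One copy of $Q$ beats two copies of $P$ with probability $\int F^2dG$, and symmetrically with the roles exchanged. Using $dF+dG=2\,du$ and $\int F^2dF=\int G^2dG=\frac13$, we get

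$$\int F^2dG+\int G^2dF=2\int_0^1(F^2+G^2)\,du-\frac23=\frac23+\int_0^1(F-G)^2du.$$

The left side equals $\frac23$ by assumption. So $F=G$, and $T$ has the same law under $P$ and $Q$.

We may therefore replace any system by one in which $Y$ is Bernoulli with the same mean and is independent of $g$. That system has $\sigma^2=\mu(1-\mu)$. Tied pairs are ordered each way with probability $\frac12$, so Lemma A.1 gives (a).

For (b), differentiate $\mathbb ET=\mu+\theta$ along $h^*$ in the Bernoulli system. This gives $\operatorname{Cov}(T,S)=1$, where $\operatorname{Var}S=n/(\mu(1-\mu))$. Apply Cauchy–Schwarz.

Finally, replace each judgment $Y$ by a coin flip with success probability $Y$, and let $T$ be the average. Then $nT$ is $\mathrm{Binomial}(n,\mu)$. This score is fully unbiased and has mean $\mu$ and variance $\mu(1-\mu)/n$. On tied Bernoulli systems it ranks by the sign of $D$, so (5) holds with equality. ∎

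### A.3 The construction

Throughout, $n$ exceeds a sufficiently large absolute constant, and $C$ denotes absolute constants. Write

$$\omega(x)=(1+|x|)^{-4},\qquad \kappa_\Omega(x)=\Omega\kappa(\Omega x),\qquad \eta=M^3n^{-1/5}.$$

Note that $\eta\to0$. In Algorithm 1, every $W$ lies in $[-M,M]$ and every $V_j$ lies in $[\delta,2M^2+1]$.

We first show that small analytic changes to $\hat\kappa$ produce small relative changes to $\kappa$. We then prove positivity, and finally identify the law of the scores.

**Lemma A.2.** *The density $\kappa$ is even, satisfies $\omega/C\le\kappa\le C\omega$, and has $\hat\kappa$ supported in $[-1,1]$. For every entire function $H$ and real $x$,*

$$\Big|\frac1{2\pi}\int e^{-\mathrm iux}\hat\kappa(u)H(u)\,du\Big|\le C\,\kappa(x)\sup_{z\in\mathbb C,\,|z|\le2}|H(z)| .$$

*Proof.* Evenness and the upper bound on $\kappa$ are immediate. The lower bound follows from

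$$\sin^4\frac{x-\pi}4+\sin^4\frac{x+\pi}4\ge\frac12,\qquad |x\pm\pi|\le|x|+\pi.$$

The function $\hat J$ is a multiple of the fourfold convolution of the indicator of $[-\frac14,\frac14]$. It is thus $C^2$, piecewise cubic, and supported in $[-1,1]$. Also $\hat\kappa(u)=\hat J(u)\cos\pi u$.

By Cauchy's estimates, $H$ and its first four derivatives are bounded on $[-1,1]$ by $C\sup_{|z|\le2}|H|$. So the fourth distributional derivative of $\hat\kappa H$ is a measure of total variation at most $C\sup_{|z|\le2}|H|$. Use the trivial bound on the integral for $|x|\le1$, and integrate by parts four times for $|x|>1$. The integral is at most $C\omega(x)\sup_{|z|\le2}|H|$, and $\omega\le C\kappa$. ∎

For a list $w$, let $\bar w$ be the mean of its $2m$ entries, and put $\nu(w)=\frac1m\sum_l(w_l-w_l')^2/2$.

**Lemma A.3.** *Let the entries of $w$ lie in $[-M,M]$, and let $0\le v\le2M^2+1$. Then $p(\cdot\,;w,v)$ is real and integrates to $1$. Uniformly in $x$, $w$ and $v$:*

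*(i) $|p(x;w,v)|\le\exp(CM^2n^{1/5})\,\omega(x)$;*

*(ii) $p(x;w,\nu(w))=(1+O(\eta))\,\kappa_\Omega(x-\bar w)$;*

*(iii) if $v\ge\nu(w)$, then $p(x;w,v)\ge n^{-3}\omega(x)$.*

*Proof.* Let $t$ be complex with $|t|\le2\Omega$, so that $|t|M/m\to0$. The logarithm of the $l$-th factor in (2) is

$$\frac{\mathrm it}m\,\frac{w_l+w_l'}2+\frac{t^2}{m^2}\,\frac{(w_l-w_l')^2}8+O\Big(\frac{|t|^3M^3}{m^3}\Big).$$

Summing over $l$ gives

$$\Psi(t;w)=e^{\mathrm it\bar w+\nu(w)t^2/(4m)}R(t),\qquad |R(t)-1|\le\frac{C|t|^3M^3}{m^2}\le C\eta, \tag{6}$$

where the first equation defines an entire function $R$.

Substitute $t=\Omega u$ in (3). Applying Lemma A.2 to $H(u)=R(\Omega u)-1$ gives (ii). Applying it to

$$H(u)=R(\Omega u)\exp\big((\nu(w)-v)\Omega^2u^2/(4m)\big)$$

gives $|p(x;w,v)|\le\exp(CM^2n^{1/5})\,\kappa_\Omega(x-\bar w)$, because $\Omega^2/m\le Cn^{1/5}$.

For $|y|\le M+1$, the ratio $\omega(x-y)/\omega(x)$ lies between $(M+2)^{-4}$ and $(M+2)^4$. Also $\Omega^{-3}\omega/C\le\kappa_\Omega\le C\Omega\omega$. Hence

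$$n^{-2}\omega(x)\le\kappa_\Omega(x-y)\le n\,\omega(x)\qquad(|y|\le M+1). \tag{7}$$

This proves (i). In particular $p$ is integrable, and its integral is the value of its Fourier transform at $0$, which is $1$. It is real because $\Psi(-t;w)=\overline{\Psi(t;w)}$ for real $t$.

If $v\ge\nu(w)$, then $p(\cdot\,;w,v)$ is the convolution of $p(\cdot\,;w,\nu(w))$ with $N(0,(v-\nu(w))/(2m))$. This normal law gives mass at least $\frac12$ to $[-1,1]$. By (ii) and (7), $p(x;w,v)\ge\frac14n^{-2}\omega(x)$, which proves (iii). ∎

**Lemma A.4.** *Under the conditions of Theorem 3.4, step 5 defines a probability density for every data set.*

*Proof.* The average integrates to $1$ by Lemma A.3. To prove positivity, fix the data and order each system's observations uniformly at random.

For system $j$, condition on the block used in step 1 and on the unordered collection of the $r+m$ pairs. The values $(W-W')^2/2$ are then fixed numbers in $[0,2M^2]$, and the first $r$ form a sample without replacement. Let $\bar a$ be the mean of all these numbers and $\tilde a$ the mean of the sample. Then

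$$\nu(w^{(j)})-\tilde a=(1+r/m)(\bar a-\tilde a),\qquad r\le m.$$

So $\nu(w^{(j)})>\tilde v_j=\tilde a+\delta$ requires $\bar a-\tilde a>\delta/2$. For a sample of size $r$ drawn without replacement from numbers in $[0,b]$, Hoeffding (1963) gives $\Pr(\bar a-\tilde a\ge u)\le e^{-2ru^2/b^2}$. Since $V_j\ge\tilde v_j$, the probability that $V_j<\nu(w^{(j)})$ for some $j$ is at most

$$\varepsilon=K\exp\big(-n^{2/5}/(8M^4)\big).$$

By Lemma A.3(i) and (iii), the average in step 5 is at least

$$\Big[(1-\varepsilon)\,n^{-3K}-\varepsilon\exp(CKM^2n^{1/5})\Big]\prod_j\omega(x_j).$$

For $K\le n^{1/6}$ the bracket is positive, because $\frac16+\frac15<\frac25$.

In separate mode the average factors over systems. The case $K=1$ then suffices for any number of systems, and the result is a separate score. ∎

Write $\mu\mathbf 1$ for the list whose entries all equal $\mu\in[0,1]$, and put $\pi_\mu=p(\cdot\,;\mu\mathbf 1,0)$. Since $\nu(\mu\mathbf 1)=0$, Lemma A.3 shows that $\pi_\mu$ is a positive probability density.

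**Lemma A.5.** *Let $V=(V_1,\dots,V_K)$ be computed from the data in their original order. The scores have exactly the joint law of*

$$X_j+\sqrt{V_j/(2m)}\,N_j\qquad(1\le j\le K), \tag{8}$$

*where the $X_j\sim\pi_{\mu_j}$, the standard normals $N_j$, and the vector $V$ are mutually independent. The law $\pi_\mu$ has mean $\mu$ and variance $O(n^{-6/5})$. Its survival function $G_\mu$ satisfies, uniformly in $x$ and $\mu$,*

$$\partial_\mu G_\mu(x)=(1+O(\eta))\,\pi_\mu(x)>0. \tag{9}$$

*Proof.* Each system's observations are independent and identically distributed, so all orderings contribute the same expectation. The unconditional density of the scores is thus $\mathbb E\prod_jp(x_j;w^{(j)},V_j)$, computed in the original order.

Condition on all observations except the last $2m$ of each system. This fixes $V$ and every $\hat\beta_j$. The remaining values $W$ are independent, and those of system $j$ have mean $\mu_j$ because $\mathbb Eg=0$. Since (2) is affine in each entry, the conditional expectation is $\prod_jp(x_j;\mu_j\mathbf 1,V_j)$. By (3), this is the density of (8) given $V$.

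The density $\pi_\mu$ has a finite second moment by Lemma A.3(i). By (6), its characteristic function near $0$ is $\hat\kappa(t/\Omega)e^{\mathrm it\mu}(1+O(|t|^3))$. It therefore has mean $\mu$ and variance $\Omega^{-2}\int x^2\kappa(x)\,dx$.

For (9), put $z=\mathrm it\mu/m$. The characteristic function of $\pi_\mu$ is

$$\psi_\mu(t)=\hat\kappa(t/\Omega)\,(1+z+z^2/2)^m .$$

The continuous integrable function $G_{\mu'}-G_\mu$ has Fourier transform $(\psi_{\mu'}-\psi_\mu)/(\mathrm it)$, which has compact support. Inverting and differentiating under the integral shows that $\partial_\mu G_\mu$ is the inverse transform of

$$\hat\kappa(t/\Omega)\,(1+z+z^2/2)^{m-1}(1+z)=\hat\kappa(t/\Omega)\,e^{\mathrm it\mu}R_1(t).$$

Here $R_1$ is entire. On $|t|\le2\Omega$, equation (6) gives

$$R_1(t)=R(t)\,\frac{1+z}{1+z+z^2/2}=1+O(\eta).$$

Lemma A.2 yields $\partial_\mu G_\mu(x)=(1+O(\eta))\kappa_\Omega(x-\mu)$. Now apply Lemma A.3(ii). ∎

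**Proof of Theorem 3.4.** Lemma A.4 shows that the algorithm is well defined. The remaining claims concern only the law of the scores, so we work with the representation (8). Part (a) is immediate.

*Part (b).* In either mode, fix $V$. If $\mu_i=\mu_j$, then $T_i-T_j$ is the sum of the symmetric variable $X_i-X_j$ and an independent centered normal. Hence $\Pr(T_i>T_j\mid V)=\frac12$. By (9), this conditional probability is strictly increasing in $\mu_i$. Its difference from $\frac12$ thus has the sign of $\mu_i-\mu_j$ for every $V$, and so also after averaging over $V$.

*Part (c).* In pooled mode all the $V_j$ are equal. Given their value, the scores are independent, and their laws come from one stochastically increasing family indexed by $\mu$. Tied systems are therefore interchangeable.

Fix also the means of all systems other than $i$ and $j$. The probability that $i$ is in the top $k$ is a function $F(\mu_i,\mu_j)$, nondecreasing in its first argument and nonincreasing in its second. The probability for $j$ is $F(\mu_j,\mu_i)$, which is no larger when $\mu_i\ge\mu_j$. Average over $V$.

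*Part (d), variance.* Constants may now depend on the systems. For large $n$, the minimizer $\beta_j^*$ is feasible in step 1. Let $\Sigma$ be the covariance matrix of $(Y,g)$, and let $\hat\Sigma$ be its empirical version on the first block, which has at least $r$ observations.

The variance of $Y-\beta\cdot g$ is a quadratic form in $(1,-\beta)$, a vector of $\ell_1$ norm at most $M$. So, for a fresh observation,

$$0\le\operatorname{Var}(Y-\hat\beta_j\cdot g\mid\hat\beta_j)-\sigma_j^2\le2M^2\max_{a,b}|\hat\Sigma_{ab}-\Sigma_{ab}|.$$

The right side has expectation $O(M^2/\sqrt r)$. Given $\hat\beta_j$, the quantity $\tilde v_j-\delta$ estimates this conditional variance without bias, with standard deviation at most $M^2/\sqrt r$. Thus $\mathbb E|\tilde v_j-\sigma_j^2|=O(n^{-1/5})$.

Let $v_j=\sigma_j^2$ in separate mode and $v_j=\max_l\sigma_l^2$ in pooled mode. Then

$$\mathbb E|V_j-v_j|=O(n^{-1/5}). \tag{10}$$

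Since $n/(2m)=1+O(n^{-1/5})$, Lemma A.5 gives

$$n\operatorname{Var}T_j=n\operatorname{Var}X_j+\frac n{2m}\mathbb EV_j=v_j+O(n^{-1/5}).$$

*Part (d), sensitivity.* Start from a tie between $i$ and $j$, and improve $i$ by $\theta$. For fixed $n$, the quotient

$$\frac{\Pr_\theta(T_i>T_j\mid V)-\frac12}{\theta}$$

is bounded uniformly in $V$ and $\theta$, by (9). As $\theta\to0$, it converges to $1+O(\eta)$ times the conditional density of $T_i-T_j$ at zero. The law of $V$ is continuous in $\theta$ in total variation. Therefore

$$s_{ij}=(1+O(\eta))\sqrt{2m}\ \mathbb E\left[\frac{\exp\big(-m(X_i-X_j)^2/(V_i+V_j)\big)}{\sqrt{2\pi(V_i+V_j)}}\right].$$

In probability, $m(X_i-X_j)^2\to0$ and $V_i+V_j\to v_i+v_j>0$. On the event $V_i+V_j\ge(v_i+v_j)/2$, the integrand is bounded by a constant. The complementary event has probability $O(n^{-1/5})$ by (10), and there the integrand is at most $\delta^{-1/2}=n^{1/10}$. Hence

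$$s_{ij}=(1+o(1))\sqrt{\frac n{2\pi(v_i+v_j)}},$$

and $\tau_{ij}^2\to(v_i+v_j)/2$. ∎
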